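# How long a homogeneous Markov spiking network can hide a memory from a sample of its neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Markov model of Soula and Chow, a network of $N$ neurons can have a long memory while each neuron looks uncorrelated. We determine how far this effect can go when $k$ neurons are recorded by an observer who knows the model and may use any statistical test. For $N^{1/3}\ll k\ll N$, the longest time for which a network can retain a bit and keep it out of the recording is $\exp[(1+o(1))\pi\sqrt{N/8k}]$. It is attained by a deterministic, time independent, sawtooth response function. More generally, for a storage time $T$ and a recording time $n\le T$ on this exponential scale, the threshold for hiding is $\ln T\,\ln n=\pi^2N/8k$. If the response function is monotone and the bit selects one of two initial activities, the longest time is only of order $(N/k)/\ln(N/k)$, for all $k\ll N$.

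## 1. Introduction

Recordings of spiking activity usually reach a small fraction of a circuit, and much work has gone into inferring collective properties from such samples [1]. Soula and Chow [2] introduced a model in which this problem can be posed exactly. Each neuron fires with a probability given by a response function of the number of neurons active in the preceding epoch. At a critical point they found a long correlation time for the network and almost no autocorrelation for a single neuron. They concluded that single neurons may fail to reveal the collective dynamics.

Small correlations can still be detected in a long recording. Wilting and Priesemann [3] showed that, for a linear response, subsampling reduces the amplitude of the autocorrelation but preserves its decay time, which can be estimated even from one neuron. This leaves open what a nonlinear response can conceal from an optimal observer.

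The closest mathematical results concern a single sample. Bogdanov, Mande, Thaler and Williamson [4] showed that exchangeable distributions on $N$ bits with equal $d$-bit marginals have $k$-bit marginals within $e^{-\Omega(d^2/k)}$ of each other, up to polynomial factors, for $k\le N/64$. Related bounds are due to Huang and Viola [5], and Williamson [6] recently obtained bounds that are sharp up to polynomial factors. Separately, Polyanskiy and Wu [7] bounded the decay of information along a chain of noisy relays, with no outside observer. A network faces both problems at once. It must correct its own errors in every epoch and randomize its state using only its spike count, to which the recorded neurons contribute. Meanwhile, the observer accumulates evidence.

We find the resulting tradeoff, including the constant in the exponent, when $N^{1/3}\ll k\ll N$. Our construction borrows coset coding from the wiretap channel [8], in its lattice form [9], and the repeated refreshing of a secret from proactive secret sharing [10]. We show that the finite-size fluctuations of the network can do the refreshing at no cost in the exponent. We then prove a matching bound for every response function, and show that monotone response functions do far worse.

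## 2. The model

Let $X(t)$ be the number of neurons that fire in epoch $t$. Given the past, each of the $N$ neurons fires in epoch $t+1$ independently with probability $p(X(t))$. The response function $p:\{0,\dots,N\}\to(0,1)$ is arbitrary. Thus
$$
P(X(t+1)=x'\mid X(t)=x)=\mathrm{Bin}(x';N,p(x)),
$$
where $\mathrm{Bin}(y;m,p)=\binom my p^y(1-p)^{m-y}$. Let $Y(t)$ be the number of spikes among $k$ fixed neurons. Given the counts, the identities of the active neurons are uniformly random, so the $k$ spike trains carry no more information than $Y$.

A bit $b\in\{0,1\}$ is stored by selecting one of two distributions for $X(0)$. We write $P_b$ for the resulting laws and compare them in total variation distance:

- $D_X(T)$ is the distance between the two laws of $X(T)$. It measures what the network retains.
- $D_Y(n,T)$ is the largest distance between the two laws of $(Y(s+1),\dots,Y(s+n))$, for $0\le s\le T-n$. It measures what a recording of length $n$ can reveal.

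Fix $\varepsilon\in(0,1/2)$. We say that the bit is *hidden for $T$ epochs* if $D_X(T)\ge1-\varepsilon$ and $D_Y(T,T)\le\varepsilon$. It is then also hidden for any shorter time.

Limits are taken as $N\to\infty$, with $k$ and $p$ allowed to depend on $N$. Set
$$
\Lambda=\pi\sqrt{\frac N{8k}} .
$$
Our main result assumes
$$
N/k\to\infty,\qquad k^3/N\to\infty. \tag{1}
$$
Under (1), $\Lambda\to\infty$, $\Lambda/k\to0$ and $\Lambda^3/N\to0$. The recorded fraction $k/N$ may tend to zero arbitrarily slowly.

**Theorem 1.** *Assume (1), fix $\alpha\ge\beta>0$, and let $T=\lfloor e^{\alpha\Lambda}\rfloor$ and $n=\lfloor e^{\beta\Lambda}\rfloor$.*

*(a) If $\alpha\beta<1$, then for any fixed $q\in(0,1)$ there are response functions with $\max_x|p(x)-q|\to0$, and two deterministic initial activities, such that $D_X(T)\to1$ and $D_Y(n,T)\to0$.*

*(b) If $\alpha\beta>1$, then $D_Y(n,T)\ge D_X(T)-o(1)$, uniformly over all response functions and all pairs of initial distributions.*

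Taking $\alpha=\beta$ shows that the longest time $T_*$ for which any network hides a bit obeys
$$
\ln T_*=(1+o(1))\,\pi\sqrt{\frac N{8k}}. \tag{2}
$$

The constant has a simple origin. Write firing probabilities as $\sin^2(\theta/2)$, and store the bit in the parity of levels spaced by $\ell$ in $\theta$. The network slips to a neighboring level after about $e^{N\ell^2/8}$ epochs. If the level is redrawn in every epoch, the observer needs about $e^{\pi^2/k\ell^2}$ epochs to detect its parity. The product of the two exponents is $\Lambda^2$. We prove part (a) in Section 3 and part (b) in Section 4.

## 3. Sawtooth response function

### 3.1 Construction

Suppose $\alpha\beta<1$. Choose $\alpha'\in(\alpha,1/\beta)$ and put $L=\alpha'\Lambda$. Choose an integer $h$ with
$$
\Lambda/h\to0,\qquad h^2\Lambda/N\to0,
$$
which is possible because $\Lambda^3/N\to0$. Define
$$
\Delta=\left\lceil\sqrt{8q(1-q)NL}\,\right\rceil,\qquad J=\left\lfloor\frac\Delta{2h}\right\rfloor-1,\qquad x_j=\lfloor qN\rfloor+j\Delta,\qquad p_j=\frac{x_j}N .
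$$
Then $h/\Delta$, $\Lambda/J$ and $J\Delta/N$ all tend to zero.

For an integer $r$, let $[r]_b$ be the unique integer $j\equiv b\pmod 2$ with $-h\le r-hj<h$. Every activity can be written uniquely as $x_i+r$ with $-\Delta/2\le r<\Delta/2$. We call $i$ its *level* and set
$$
p(x_i+r)=p_{[r]_{\,i\bmod2}}. \tag{3}
$$
The network keeps the parity of its level and uses the fluctuation $r$ to choose the next level of that parity. Since $|[r]_b|\le J+3$, we have $p=q+o(1)$ uniformly. The bit is stored by setting $X(0)=x_b$, for which $p(x_b)=p_b$.

### 3.2 Lifetime of the memory

We introduce an auxiliary chain with prescribed parities $b_1,b_2,\dots$. Given $j_{t-1}$, all neurons fire with probability $p_{j_{t-1}}$, and we put
$$
r_t=X(t)-x_{j_{t-1}},\qquad j_t=[r_t]_{b_t}.
$$
If this gives $|j_t|>J$, we call it an *overflow* and reset $j_t$ to zero.

If $|[r_t]_{b_t}|\ge J-1$, then $|r_t|\ge\Delta/2-4h$. By Bernstein's inequality, the latter event has conditional probability at most
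$$
\varepsilon_0=2\exp\left(-\frac{(\Delta/2-4h)^2}{(2+o(1))Nq(1-q)}\right)=e^{-(1-o(1))L}. \tag{4}
$$
When there is no overflow, $-\Delta/2\le r_t<\Delta/2$, so $X(t)$ has level $j_{t-1}$. Hence the auxiliary chain with $j_0=b$ and all $b_t=b$ coincides with the network (3) until the first overflow. Since $T\varepsilon_0\to0$, the parity of the level of $X(T)$ recovers $b$ with probability tending to one. Thus $D_X(T)\to1$, and it suffices to bound $D_Y$ for the auxiliary chain.

### 3.3 Changing one parity

Fix $j_{t-1}=i$ with $|i|\le J$. We give the observer the enlarged data
$$
\omega=(y,a,y',r')=\bigl(Y(t),\ r_t-h[r_t]_{b_t},\ Y(t+1),\ r_{t+1}\bigr),
$$
and write $Q_b$ for its law when $b_t=b$. Let $N'=N-k$. For $j\equiv b\pmod2$ and $|j|\le J$, the joint probability of $\omega$ and $[r_t]_b=j$ is
$$
F_\omega(j)=\mathrm{Bin}(y;k,p_i)\,\mathrm{Bin}(x_i+hj+a-y;N',p_i)\,\mathrm{Bin}(y';k,p_j)\,\mathrm{Bin}(x_j+r'-y';N',p_j). \tag{5}
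$$
This expression is the same for both parities. Let $S_b(\omega)$ be its sum over $|j|\le J$ with $j\equiv b$.

Call $\omega$ *typical* if $|r'|\le\Delta$ and
$$
|y'-qk|\le k\max_{|j|\le J}|p_j-q|+\sqrt{kL}.
$$
The right side is $o(k)$. By (4) and Hoeffding's inequality, an overflow at time $t$ or an atypical $\omega$ has probability at most $e^{-(1-o(1))L}$.

For typical $\omega$, the function $F_\omega$ is so smooth that its even and odd sums nearly agree. We show in Appendix A that, uniformly in $i$ and typical $\omega$,
$$
|S_0-S_1|\le\varepsilon_1(S_0+S_1)+R_\omega,\qquad \varepsilon_1=e^{-(1-o(1))\Lambda^2/(2L)}, \tag{6}
$$
where $R_\omega=C\sum_{|j|\in\{J-1,J\}}F_\omega(j)$ and $C$ is an absolute constant. By (4), $\sum_\omega R_\omega\le4C\varepsilon_0$. Considering which of the two terms in (6) is larger gives
$$
(\sqrt{S_0}-\sqrt{S_1})^2\le\frac{(S_0-S_1)^2}{S_0+S_1}\le4\varepsilon_1^2(S_0+S_1)+2R_\omega.
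$$
The function $(\sqrt u-\sqrt v)^2$ is subadditive in $(u,v)$, so the omitted events contribute at most their total mass. Therefore
$$
\sum_\omega\left(\sqrt{Q_0(\omega)}-\sqrt{Q_1(\omega)}\right)^2\le e^{-(1-o(1))\Lambda^2/L}+e^{-(1-o(1))L}=o(1/n), \tag{7}
$$
because $\beta<1/\alpha'$ and $\beta<\alpha'$.

### 3.4 The whole recording

We first give the two chains a common starting level. By the local limit theorem, two integer translates of binomial variables are at distance $o(1)$ if their variances diverge with ratio tending to one and their means differ by $o(1)$ standard deviations.

For a recording that starts at epoch 1, apply this to the independent variables $Y(1)$ and $r_1-Y(1)$. Changing $j_0$ from 1 to 0 changes each mean by $k\Delta/N=o(\sqrt k)$. A recording that starts at epoch $s+1\ge2$ depends on the past only through $r_s$. Given $j_{s-1}$, this variable has mean zero and variance $(1+o(1))Nq(1-q)$, so we may set $j_{s-1}=0$ at a cost $o(1)$. In both cases it remains to compare the parity sequences $000\dots$ and $111\dots$, from the same starting level, over at most $n+1$ epochs.

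We pass from one sequence to the other through $1010\dots$. In each of the two comparisons, group the epochs into pairs $(t,t+1)$ in which $b_t$ changes and $b_{t+1}$ does not. The first epoch of the second comparison is unpaired and has the same law in both chains.

The triples $(Y(t),Y(t+1),j_{t+1})$ form a Markov chain, and each triple is the same function of $\omega$ on both sides of the comparison. By (7), the affinity $\sum\sqrt{PQ}$ of the two transition laws is $1-o(1/n)$, uniformly in the current state. Summing over the triples in reverse order shows that the affinity of the two path laws is at least $(1-o(1/n))^{n+1}\to1$. Their distance therefore tends to zero, which proves Theorem 1(a).

## 4. General response functions

### 4.1 A long memory requires separated states

Define $\Theta_t\in[0,\pi]$ by $p(X(t))=\sin^2(\Theta_t/2)$. Let $\mathcal B_\theta$ be the binomial law with parameters $N$ and $\sin^2(\theta/2)$, and define the overlap
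$$
\mathcal O(\theta,\theta')=\sum_x\min\{\mathcal B_\theta(x),\mathcal B_{\theta'}(x)\}.
$$
Let $\delta=|\theta-\theta'|$, and let $\kappa$ be the ratio of the maximum to the minimum of the sine between $\theta$ and $\theta'$. Appendix B derives the bounds
$$
\mathcal O\ge\tfrac12\cos^{2N}(\delta/2),\qquad \mathcal O\ge\exp\left(-\kappa N\delta^2/8-\kappa\sqrt N\delta\right). \tag{8}
$$

Choose a set $E$ with $P_1(X(T)\in E)-P_0(X(T)\in E)=D_X(T)$, and let $M_t(x)=P(X(T)\in E\mid X(t)=x)$. Write $H_t(\theta)$ and $V_t(\theta)$ for the mean and variance of $M_{t+1}$ under $\mathcal B_\theta$. Under either $P_b$, the process $M_t(X(t))=H_t(\Theta_t)$ is a martingale in $[0,1]$.

**Lemma 1.** *Let $\gamma\in(0,1/4)$, $v>0$ and $m=\min\{n,\lfloor\gamma^3T\rfloor\}\ge1$. There are a number $u$ and a block $I$ of $m$ consecutive times in $\{0,\dots,T-1\}$ with the following properties.*

*(i) The events $\Omega_1=\{H_t(\Theta_t)\ge u+\gamma\text{ for all }t\in I\}$ and $\Omega_0=\{H_t(\Theta_t)\le u-\gamma\text{ for all }t\in I\}$ satisfy*
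$$
P_1(\Omega_1)+P_0(\Omega_0)\ge1+D_X(T)-6\gamma.
$$

*(ii) Call $t$ noisy if $V_t(\Theta_t)>v$. Under either law, the expected fraction of noisy times in $I$ is at most $1/(Tv)$.*

*(iii) Let $A_t=\{\theta:H_t\ge u+\gamma,\ V_t\le v\}$ and $B_t=\{\theta:H_t\le u-\gamma,\ V_t\le v\}$. Then $\mathcal O(\theta,\theta')\le v/\gamma^2$ for all $\theta\in A_t$ and $\theta'\in B_t$.*

*Proof.* Martingale increments are orthogonal, so $\sum_b\sum_{t<T}\mathbb E_bV_t(\Theta_t)\le1/2$. There are at least $T/(2m)$ disjoint blocks, and one of them contributes at most $m/T\le\gamma^3$. Markov's inequality gives (ii).

Let $M$ be the value of the martingale at the start of this block. By Kolmogorov's maximal inequality, the martingale stays within $\gamma$ of $M$ throughout the block with probability at least $1-\gamma$. Also,
$$
\int_0^1\bigl[P_1(M\ge u+2\gamma)-P_0(M>u-2\gamma)\bigr]du\ge\mathbb E_1M-\mathbb E_0M-4\gamma=D_X(T)-4\gamma.
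$$
Choosing $u$ where the integrand is at least its average gives (i).

For (iii), note that for every $x$,
$$
4\gamma^2\le2(M_{t+1}(x)-H_t(\theta))^2+2(M_{t+1}(x)-H_t(\theta'))^2,
$$
and sum against $\min\{\mathcal B_\theta,\mathcal B_{\theta'}\}$. ∎

To bound $D_Y$ from below, we will construct a statistic $S$ of the recorded spikes at epochs $t+1$, $t\in I$, such that
$$
P_1(\Omega_1,\ S\le0)\to0,\qquad P_0(\Omega_0,\ S\ge0)\to0. \tag{9}
$$
By (i), the sign of $S$ then gives $D_Y(n,T)\ge D_X(T)-6\gamma-o(1)$, where $\gamma$ is fixed but arbitrarily small.

### 4.2 Separated states can be told apart

The sets $A_t$ and $B_t$ may interleave irregularly. The next lemma separates them with essentially the degree that a regular lattice would require. We write $\|f\|^2$ for the mean of $f^2$ over a period.

**Lemma 2.** *Fix $\zeta\in(0,1/4]$ and $K\ge1$. There is a constant $C$ such that the following holds for all $w\ge1$ and integers $d\ge Cw$, with $\ell=\pi/d$. Let $A$ and $B$ be closed subsets of an interval $W\subset[0,\pi]$ of length at most $w\ell$. Suppose that any point of $A$ and any point of $B$ are at least $\ell/2$ apart. Suppose also that they are at least $(1+2\zeta)\ell$ apart unless both lie in $[0,K\ell]$ or both lie in $[\pi-K\ell,\pi]$. Then some cosine polynomial $f$ of degree at most $(1+\zeta)d$ satisfies*
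$$
f\ge1\text{ on }A,\qquad f\le-1\text{ on }B,\qquad\|f\|^2\le Cw^6/d.
$$

Such a polynomial can be estimated without bias from one epoch. The exponential cost below is of the same kind as in the single-sample bounds of [4, 6].

**Lemma 3.** *For every cosine polynomial $f$ of degree at most $d<k$, there is a function $g$ such that, for all $\theta$ and for $Y$ binomial with parameters $k$ and $\sin^2(\theta/2)$,*
$$
\mathbb Eg(Y)=f(\theta),\qquad\mathbb Eg(Y)^2\le2\sqrt k\,e^{d^2/(k-d)}\|f\|^2.
$$

The proofs are in Appendices C and D.

### 4.3 Reading the bit

Suppose $\alpha\beta>1$. Choose $\alpha'\in(1/\beta,\alpha)$, and then $\zeta\in(0,1/20)$ with
$$
(1+7\zeta)\alpha'<\alpha,\qquad(1+4\zeta)/\alpha'<\beta.
$$
Put $L=\alpha'\Lambda$, $d=\lceil\sqrt{k\Lambda/\alpha'}\,\rceil$ and $\ell=\pi/d$, so that $N\ell^2/8\le L$ and $d=o(k)$. Apply Lemma 1 with $v=e^{-(1+7\zeta)L}$. The expected fraction of noisy times is exponentially small in $\Lambda$, and $m=e^{(\beta-o(1))\Lambda}$.

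Fix $K>2$ with $e^{2/(K-2)}\le1+\zeta$. By the first bound in (8), two points within $\ell/2$ have overlap at least $e^{-L}$ for large $N$. Now take two points within $(1+2\zeta)\ell$ that do not both lie in $[0,K\ell]$ or both in $[\pi-K\ell,\pi]$. Between them $|\cot\theta|\le1/((K-2)\ell)$, so $\kappa\le1+\zeta$. By the second bound their overlap is at least $e^{-(1+6\zeta)L-O(\sqrt L)}$. Both overlaps exceed $v/\gamma^2$. Hence $A_t$ and $B_t$ satisfy the separation conditions of Lemma 2.

At epoch $t+1$, the observer uses $\lceil\zeta k\rceil$ of the recorded neurons to locate $\Theta_t$ roughly. Let $\sin^2(\hat\theta_t/2)$ be the fraction of them that fire, and let
$$
W_t=\{\theta\in[0,\pi]:|\theta-\hat\theta_t|\le\sqrt{\Lambda/k}\}.
$$
Bernoulli laws whose angles differ by $\rho$ have relative entropy at least $-2\ln\cos(\rho/2)\ge\rho^2/4$. Chernoff's bound therefore gives $P_b(\Theta_t\notin W_t)\le2e^{-\zeta\Lambda/4}$.

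Apply Lemma 2 to $A_t\cap W_t$ and $B_t\cap W_t$, with $w=O(\Lambda)=o(d)$. The resulting polynomial $f_t$ has $\|f_t\|^2=O(\Lambda^6/d)$. The Cauchy–Schwarz inequality applied to its coefficients gives $\max|f_t|=O(\Lambda^3)$.

Let $G_t$ be the estimate of $f_t(\Theta_t)$ that Lemma 3 provides from the remaining recorded neurons, and set
$$
S=\frac1m\sum_{t\in I}G_t.
$$
The two groups of neurons are independent given $X(t)$, so the errors $G_t-f_t(\Theta_t)$ are martingale differences. Since $(1+\zeta)^2/(1-\zeta)<1+4\zeta$ and $\sqrt k=o(d)$,
$$
\mathbb E_b\Bigl(S-\frac1m\sum_{t\in I}f_t(\Theta_t)\Bigr)^2\le\frac{O(\Lambda^6)\,e^{(1+4\zeta)\Lambda/\alpha'}}m\to0.
$$

Let $\phi$ be the fraction of times in $I$ that are noisy or have $\Theta_t\notin W_t$. Its mean is exponentially small in $\Lambda$. The average of $f_t(\Theta_t)$ is at least $1-O(\Lambda^3)\phi$ on $\Omega_1$, and at most $-1+O(\Lambda^3)\phi$ on $\Omega_0$. This gives (9). All the estimates are uniform in the response function and the initial distributions, which proves Theorem 1(b).

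## 5. Monotone response functions

The linear and sigmoidal response functions of [2] are monotone. For this class the threshold involves $n\ln T$ in place of $\ln n\ln T$.

**Theorem 2.** *Let $N/k\to\infty$, $T\to\infty$ and $1\le n\le T\le e^N$.*

*(a) If $nk\ln T/N\to0$, there are nondecreasing response functions and two deterministic initial activities with $D_X(T)\to1$ and $D_Y(n,T)\to0$.*

*(b) If $nk\ln T/N\to\infty$, then $D_Y(n,T)\ge D_X(T)-o(1)$, uniformly over all nondecreasing or nonincreasing response functions and all pairs of deterministic initial activities.*

Taking $n=T$ shows that the longest hiding time in this class is of order $(N/k)/\ln(N/k)$. In both parts of the proof we put $\delta=\sqrt{\ln T/N}\le1$.

### 5.1 A bistable network

In case (a), $\delta\to0$. Let $p(x)=1/2+\delta$ for $x\ge N/2$ and $p(x)=1/2-\delta$ otherwise, and start from $N$ or $0$. By Hoeffding's inequality, the probability of changing sides within $T$ epochs is at most $Te^{-2N\delta^2}=1/T$. Up to this error, a recording consists of $kn$ independent Bernoulli variables with mean $1/2+\delta$ or $1/2-\delta$. The relative entropy between these alternatives is $O(kn\delta^2)\to0$, which proves (a).

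### 5.2 A linear test

In case (b), all $2\times2$ minors of the transition matrix have the same weak sign. By the Cauchy–Binet formula, the same holds for each of its powers. The likelihood ratio of $X(T)$ between two initial activities is therefore monotone, and we can take $E$ to be a half-line. By backward induction every $H_t$ is monotone.

Apply Lemma 1 with $v=T^{-1/2}$. By (8), points within $\delta$ have overlap at least $e^{-N\delta^2/3}/2=T^{-1/3}/2$. Thus $A_t$ and $B_t$ are more than $\delta$ apart for large $T$.

We may assume $P_b(\Omega_b)\ge\gamma$ for both $b$, since otherwise $D_X(T)\le7\gamma$. If $A_t$ is empty, then $t$ is noisy on all of $\Omega_1$, and similarly for $B_t$. By Lemma 1(ii), such times form a fraction $o(1)$ of $I$. We skip them by setting $Z_t=0$.

At any other time, we may suppose that $H_t$ is nondecreasing, exchanging spikes and silences if necessary. Between $\max B_t$ and $\min A_t$, choose an interval $[\theta_-,\theta_+]$ of length $\delta$ that contains a point where $H_t=u$. Put $p_\pm=\sin^2(\theta_\pm/2)$ and $\bar p=(p_++p_-)/2$, and define
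$$
\nu=\frac{p_+-p_-}{8\bar p(1-\bar p)}\le\frac12,\qquad\sigma=\frac{(p_+-p_-)^2}{\bar p(1-\bar p)},\qquad Z_t=\nu\,(Y(t+1)-k\bar p).
$$
The ratio of $(x-y)^2/(x+y)$ to $(\sqrt x-\sqrt y)^2$ lies in $[1,2]$. Applying this to the two Bernoulli laws gives $\sigma_0\le\sigma\le2\sigma_0$, where $\sigma_0=8\sin^2(\delta/4)$.

The quantity $c_t=\ln\mathbb E[e^{-Z_t}\mid X(t)]$ decreases with $\Theta_t$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and $p_\pm(1-p_\pm)\le2\bar p(1-\bar p)$, we obtain
$$
c_t\le-k\sigma/32\ \text{ if }\Theta_t\ge\theta_+,\qquad c_t\le3k\sigma/32\ \text{ if }\Theta_t\ge\theta_-.
$$
On $\Omega_1$, the second condition holds at every time that is not skipped, and the first also holds unless the time is noisy. With probability tending to one, at most $m/14$ times are noisy or skipped. On $\Omega_1$ we then have $\sum_Ic_t\le-mk\sigma_0/64$.

Let $S=\sum_IZ_t$. Since $\exp(-S-\sum_Ic_t)$ has mean one, Markov's inequality gives
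$$
P_1(\Omega_1,\ S\le0)\le e^{-mk\sigma_0/64}+o(1).
$$
For fixed $\gamma$, the product $mk\sigma_0$ is of order $nk\ln T/N\to\infty$. The estimate under $P_0$ is symmetric, so (9) holds and (b) follows.

## 6. Few recorded neurons

Some lower bound on $k$ is necessary in (2), as the following example shows.

**Proposition 3.** *Let $m=k+1$ and $N\ge8m^4$. There are a response function and two initial distributions for which, up to an error $O(mTe^{-N/(8m^4)})$, $D_X(T)$ equals one and both recordings of $T$ epochs have the law of the same independent, identically distributed sequence.*

*Proof.* Let $q_j=\frac12+\frac14\cos(\pi j/m)$ for integer $j$. The values $q_0,\dots,q_m$ are at least $1/(2m^2)$ apart, and the value of $q_j$ determines the parity of $j$. Let $b(x)$ be the parity belonging to the value nearest to $x/N$, and set $p(x)=q_{2x+b(x)}$. To store $b$, take $X(0)$ uniform on the $m$ integers nearest to $Nq_b$.

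By Hoeffding's inequality, the parity changes with probability at most $2e^{-N/(8m^4)}$ per epoch. The unrecorded count modulo $m$ has nontrivial Fourier coefficients of modulus at most $e^{-3N/(4m^2)}$, so it is within $me^{-3N/(4m^2)}$ of uniform. Up to the stated error, each firing probability is therefore a fresh uniform choice from the list $q_{2j+b}$, $0\le j<m$.

The probability of any recorded pattern in one epoch is a trigonometric polynomial of degree at most $k<m$ in the angle $\pi(2j+b)/m$. Its average over $j$ equals its average over the circle, whatever the value of $b$. ∎

For $k=1$, a single neuron is indistinguishable from a fair coin for any $T=o(e^{N/128})$, while the network retains its bit.

## 7. Discussion

The separation between neuron and network noticed in [2] has a precise limit. Under (1), the best hiding time is a stretched exponential in the inverse of the recorded fraction. The optimal networks have a response that converges uniformly to a constant, so their mean-field limit is that of uncoupled neurons. Their memory is entirely a finite-size effect. Theorem 1 also shows that robustness has a price: on the scale it covers, a memory that lasts longer can be read from a shorter recording.

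We do not suggest that the sawtooth (3) describes a cortical circuit. It shows what statistical homogeneity and the Markov property allow by themselves. Theorem 2 shows that monotonicity is enough to rule out such long concealment for a memory stored in two initial activities. In that case, a weighted spike count reads a memory of lifetime $T$ once the recording is long compared with $N/(k\ln T)$ epochs.

Our tests use the response function and the initial distributions, including in the choice of the recording window. We have not addressed learning these from data. The hiding constructions succeed even against an observer who knows them. We have also left open the growth rate of $\ln T_*$ for $k=O(N^{1/3})$, where Proposition 3 gives only a lower bound, and the extension of Theorem 2(b) to arbitrary initial distributions.

## Appendix A. Even and odd sums

We prove (6). Extend (5) to complex $j=z$ using the gamma function and $p_z=(\lfloor qN\rfloor+z\Delta)/N$. On the disc $|z|\le2J$ we have $p_z=q+o(1)$. For typical $\omega$, the first arguments of the second and fourth factors are $qN+o(N)$. Thus $F_\omega=e^{\varphi}$ on the disc, where $\varphi$ is analytic and is real on the real axis.

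We estimate $\varphi''$ factor by factor. The trigamma function satisfies $\psi'(u+1)=1/u+O(|u|^{-2})$ for large $u$ in the right half-plane. The first factor of (5) is constant. The second contributes
$$
-h^2[\psi'(u+1)+\psi'(N'-u+1)]=O(h^2/N)=o(1/\Lambda),
$$
where $u$ is its first argument. The third contributes
$$
-\frac{\Delta^2}{N^2}\left(\frac{y'}{p_z^2}+\frac{k-y'}{(1-p_z)^2}\right)=-(1+o(1))\frac{8kL}N=-(1+o(1))\frac{\pi^2L}{\Lambda^2}.
$$
For the fourth, put $p=p_z$ and $u=Np+r'-y'$. The second derivative of its logarithm with respect to $p$ is
$$
\begin{aligned}
&-N^2\psi'(u+1)-N^2\psi'(N'-u+1)+\frac{2N}p-\frac u{p^2}+\frac{2N}{1-p}-\frac{N'-u}{(1-p)^2}\\
&\qquad=-\frac{(y'-r')^2}{up^2}-\frac{(k+r'-y')^2}{(N'-u)(1-p)^2}+O(1)=O(k^2/N+\Lambda)=o(k).
\end{aligned}
$$
Since $\Delta^2/N^2=O(1/(k\Lambda))$, it contributes $o(1/\Lambda)$. Hence $|\varphi''|\le\mu$ throughout the disc, for some $\mu=(1+o(1))\pi^2L/\Lambda^2\le1$.

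For real $x$ and $\tau$, Taylor's theorem now gives
$$
|F_\omega(x+i\tau)|\le F_\omega(x)e^{\mu\tau^2/2},\qquad F_\omega(x)\le e^{1/8}\max\{F_\omega(\lfloor x\rfloor),F_\omega(\lceil x\rceil)\}.
$$
Integrate $F_\omega(z)/(2i\sin\pi z)$ around the rectangle with corners $\pm(J-\frac12)\pm i\pi/\mu$. This rectangle lies in the disc because $\pi/\mu=O(\Lambda)=o(J)$. By the residue theorem, the integral is $\sum_{|j|<J}(-1)^jF_\omega(j)$.

On the horizontal sides, $|\sin\pi z|\ge\sinh(\pi^2/\mu)$, so they contribute $O(e^{-\pi^2/(2\mu)})(S_0+S_1)$. On the vertical sides, $|\sin\pi z|=\cosh\pi\tau$ and $\mu\tau^2/2\le\pi|\tau|/2$, so they contribute $O(F_\omega(\pm(J-\frac12)))$. Adding the terms $j=\pm J$ gives (6).

## Appendix B. Overlap of binomial laws

The affinity of $\mathcal B_\theta$ and $\mathcal B_{\theta'}$ is $\cos^N(\delta/2)$. The first bound in (8) follows from
$$
\Bigl(\sum\sqrt{PQ}\Bigr)^2\le\sum\min(P,Q)\sum\max(P,Q)\le2\sum\min(P,Q).
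$$

For the second, we may assume that $\kappa$ is finite. Let $c=(\theta+\theta')/2$ and $\xi_\theta=\ln(\mathcal B_c/\mathcal B_\theta)$. Under $\mathcal B_c$,
$$
\mathbb E\xi_\theta=N\int_\theta^c\frac{\cos\phi-\cos c}{\sin\phi}\,d\phi\le\frac{\kappa N\delta^2}8,\qquad
\sqrt{\operatorname{Var}\xi_\theta}=\sqrt N\left|\int_\theta^c\frac{\sin c}{\sin\phi}\,d\phi\right|\le\frac{\kappa\sqrt N\delta}2.
$$
The same bounds hold for $\xi_{\theta'}$. Jensen's inequality gives
$$
\mathcal O=\mathbb Ee^{-\max(\xi_\theta,\xi_{\theta'})}\ge e^{-\mathbb E\max(\xi_\theta,\xi_{\theta'})}.
$$
The expected maximum is at most the larger mean plus the two standard deviations, which gives the bound.

## Appendix C. The separating polynomial

We prove Lemma 2. Constants may depend on $\zeta$ and $K$. The sign argument is a form of Berrut's observation that an alternating sum of simple poles has no real zeros [11].

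*Uniformly separated sets.* Suppose first that $A$ and $B$ are at least $(1+2\zeta)\ell$ apart. Extend both to the circle by the reflection $\theta\mapsto-\theta$, which preserves their distance. The zeros of $\cos d\theta$ cut the circle into cells of length $\ell$. Label a cell $+$ if its distance from $A$ is less than $\zeta\ell$, and $-$ if its distance from $B$ is less than $\zeta\ell$. No cell receives both labels.

Let $U$ be the union of the labeled cells on which $\cos d\theta$ has the wrong sign. Since $d\ge Cw$, there are two unlabeled cells in $[0,\pi]$ that lie entirely within $4\ell$ of $W$. Add one of them, and its reflection, to $U$. Then $U$ is a symmetric union of $O(w)$ arcs $[a_i,a_i']$. Define
$$
G(\theta)=\sum_i\left(\cot\frac{a_i-\theta}2-\cot\frac{a_i'-\theta}2\right),\qquad f_0(\theta)=\frac{\cos d\theta}{2d}\,G(\theta).
$$
The identity
$$
\sin(du)\cot(u/2)=1+2\sum_{j=1}^{d-1}\cos ju+\cos du
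$$
shows that $f_0$ is a sum of $O(w)$ trigonometric polynomials, each of degree $d$ and norm at most $(2d)^{-1/2}$. By symmetry $f_0$ is even, and $\|f_0\|^2=O(w^2/d)$.

Differentiating the cotangent, and regrouping the endpoints for the second formula, gives
$$
G(\theta)=\frac12\int_U\csc^2\frac{\phi-\theta}2\,d\phi\quad\text{outside }U,\qquad
G(\theta)=-\frac12\int_{U^c}\csc^2\frac{\phi-\theta}2\,d\phi\quad\text{inside }U.
$$
Hence $f_0$ has the correct sign on every labeled cell.

Let $\theta\in(A\cup B)\cap W$, and let $\rho$ be its distance from the nearest zero of $\cos d\theta$. Then $|\cos d\theta|\ge2\rho/\ell$. We also use $\frac12\csc^2(u/2)\ge2/u^2$.

- If $\rho\ge\zeta\ell$, one of the two unlabeled cells gives $|G|\ge2/((w+4)^2\ell)$. Hence $|f_0|\ge2\zeta/(\pi(w+4)^2)$.
- If $\rho<\zeta\ell$, the two cells that meet at the nearest zero have the same label, so exactly one of them lies in $U$. Then $|G|\ge\int_\rho^{\rho+\ell}2u^{-2}du\ge1/\rho$ and $|f_0|\ge1/\pi$. This extends to $\rho=0$ by continuity.

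Multiplying $f_0$ by $O(w^2)$ proves the lemma in this case, with degree $d$.

*Short gaps near the ends.* In general, call a gap in $A\cup B$ *short* if it has one endpoint in each set and length less than $(1+2\zeta)\ell$. Short gaps have length at least $\ell/2$ and lie within $K\ell$ of $0$ or $\pi$, so there are at most $4K$ of them. Let $\theta_i$ be their midpoints, and write $x=\cos\theta$ and $y_i=\cos\theta_i$.

Exchange the roles of $A$ and $B$ wherever $\prod_i(x-y_i)<0$. This removes exactly the sign changes across short gaps, so the first case applies to the new sets and gives a polynomial $f_1$.

It remains to restore the signs. Let $s=\lfloor\zeta d/(4K)\rfloor$ and $y_*=\cosh(1/s)$, and let $\mathcal T_s$ be the Chebyshev polynomial of degree $s$. For $\theta_i$ near zero, put
$$
R_i(x)=(x-y_i)\,\frac{\cosh1-\mathcal T_s(x)}{y_*-x}.
$$
For $\theta_i$ near $\pi$, replace $x$ by $-x$ in the fraction. Each $R_i$ is a polynomial of degree $s$ with the sign of $x-y_i$ on $[-1,1]$.

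Consider $\theta_i$ near zero, the other case being symmetric. The numerator of the fraction lies between $1/2$ and $3$. Both $y_*-1$ and $y_*-y_i$ are of order $\ell^2$, and on $A\cup B$ we have $|x-y_i|\ge2\sin^2(\ell/8)$. It follows that $|R_i|$ is bounded above on $[-1,1]$, and bounded below on $A\cup B$, by positive constants. A constant multiple of $f_1\prod_iR_i(\cos\theta)$ has all the required properties.

## Appendix D. The unbiased estimator

We prove Lemma 3. Write $f=\sum_{|j|\le d}f_je^{ij\theta}$ with real $f_j=f_{-j}$, and put $c=\cos(\theta/2)$ and $s=\sin(\theta/2)$. Then $f$ is the restriction to $c^2+s^2=1$ of a real homogeneous polynomial that is even in $s$:
$$
\sum_jf_j(c+is)^{k+j}(c-is)^{k-j}=\sum_{y=0}^kg(y)\binom ky s^{2y}c^{2k-2y}.
$$
This identity defines $g$ and shows that $\mathbb Eg(Y)=f(\theta)$.

For a homogeneous polynomial of degree $2k$ with coefficients $a_j$, the squared Bombieri norm is $\sum_j|a_j|^2/\binom{2k}j$. It is a fixed multiple of the mean square of the polynomial on the unit sphere of $\mathbb C^2$. It is therefore unchanged by the unitary change of variables to $(c\pm is)/\sqrt2$, which gives
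$$
\sum_yg(y)^2\frac{\binom ky^2}{\binom{2k}{2y}}=4^k\sum_j\frac{f_j^2}{\binom{2k}{k+j}}\le\frac{4^k}{\binom{2k}{k+d}}\|f\|^2. \tag{10}
$$

Let $0<y<k$, let $\eta$ be the entropy in natural units of a Bernoulli variable with mean $y/k$, and put $\tau=y(k-y)/k$. The standard binomial estimates [12] are
$$
\binom ky\ge\frac{e^{k\eta}}{\sqrt{8\tau}},\qquad\binom{2k}{2y}\le\frac{e^{2k\eta}}{\sqrt{4\pi\tau}}.
$$
Together with $s^{2y}c^{2k-2y}\le e^{-k\eta}$, they give $\mathrm{Bin}(y;k,s^2)\le\binom ky^2/\binom{2k}{2y}$. This also holds for $y=0$ and $y=k$. Thus the left side of (10) is at least $\mathbb Eg(Y)^2$. Finally,
$$
\frac{4^k}{\binom{2k}{k+d}}=\frac{4^k}{\binom{2k}k}\prod_{j=1}^d\left(1+\frac d{k-d+j}\right)\le2\sqrt k\,e^{d^2/(k-d)},
$$
which proves the lemma.
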